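# The limits of rejection: Randomly pivoted Cholesky is inherently sequential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated randomly pivoted Cholesky (RPCholesky) uses rejection sampling to reproduce a sequential pivoting process with block operations. This paper asks whether a better simulation could replace the $k$ pivot steps by far fewer parallel steps on every matrix. The answer is no, unless all Boolean circuits admit the same speedup. Any circuit of size $s$ can be encoded in a matrix of order $O(s\log^2 s)$ on which RPCholesky evaluates the circuit. Hence sampling the pivot set is P-hard, even to total variation distance $1/4$ and even for Gaussian kernel matrices. The same construction shows, unconditionally, that the error of RPCholesky need not concentrate: the first pivot can decide whether a run needs $\Omega(N/\log^2 N)$ additional pivots on a matrix of order $N$.

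**Key words.** Cholesky decomposition, random pivoting, rejection sampling, parallel complexity

## 1. Introduction

This paper studies the following task:

> **Pivot simulation:** Given a positive-semidefinite (psd) matrix $A\in\mathbb R^{N\times N}$ and $k\le \operatorname{rank}A$, draw a set of indices distributed approximately like the first $k$ pivots of RPCholesky.

Epperly, Tropp, and Webber [7] showed that simulating RPCholesky can be much faster than running it one pivot at a time. The present work identifies a limit on all such simulations.

### 1.1. Simple and accelerated RPCholesky

RPCholesky [4] starts from $A^{(0)}=A$. At step $i+1$, it draws a pivot $j$ with probability $A^{(i)}(j,j)/\operatorname{tr}A^{(i)}$ and sets
$$A^{(i+1)}=A^{(i)}-\frac{A^{(i)}(:,j)\,A^{(i)}(j,:)}{A^{(i)}(j,j)}.$$
The process has a geometric form. Write $A=B^*B$, and let $W$ be the span of the columns of $B$ selected so far. The residual is the Gram matrix of the columns projected onto $W^\perp$. Thus a column $x$ is selected with probability proportional to $\operatorname{dist}(x,W)^2$.

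Accelerated RPCholesky [7] generates the same process in rounds. Each round draws $b$ proposals and thins them by rejection. Define
$$\kappa=\operatorname{tr}(A)/\lambda_{\min}^+(A),$$
where $\lambda^+_{\min}$ is the smallest nonzero eigenvalue. For $r<\operatorname{rank}A$ and $b\ge r$, it follows from [7, Thm. 4.2] that $\lceil 1+2\log\kappa\rceil$ rounds bring the expected trace error within a factor two of the best rank-$r$ error. For a strongly graded matrix, however, most rounds may accept only one pivot.

### 1.2. How far can the acceleration go?

This slowdown might be an artifact of the proposal distribution. A different method could guess several pivots ahead, verify many guesses at once, or tolerate a small bias.

> Can the $k$ steps of RPCholesky be simulated in substantially fewer than $k$ parallel steps on every matrix?

Define a **simulator** to be a randomized parallel algorithm, with polynomially many processors, that solves the pivot simulation task for rational $A$ within total variation distance $1/4$. It may read the whole matrix, and it need not report the order of the pivots. Direct execution gives a simulator with parallel time $\widetilde O(k)$, because determinants can be computed in polylogarithmic parallel time [6].

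This paper shows that a simulator with time $\widetilde O(k^{1-\varepsilon})$ would evaluate every circuit of size $s$ in parallel time $\widetilde O(s^{1-\varepsilon})$. A similar statement holds for the dependence on $\log\kappa$. The reason is that **RPCholesky can carry out any Boolean computation, using $O(\log^2 s)$ pivots per wire.**

### 1.3. Outline

Section 2 constructs the matrices. Section 3 states and proves the main results. Section 4 extends them to Gaussian kernels and randomly pivoted QR.

### 1.4. Notation

The set of the first $k$ pivots is $S_k$, and pivots are identified with columns of $B$. The $i$th largest eigenvalue is $\lambda_i$, and $\|\cdot\|$ is the Euclidean or spectral norm. The symbol $\widetilde O$ hides factors polylogarithmic in the input length. RPCholesky is always run in exact arithmetic.

## 2. Computing with random pivots

This section rewrites a circuit as a network of switches and then encodes the network in a matrix.

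### 2.1. Switching networks

A *switching network* has $G$ switches, at most $G$ outputs, and a drain $\bot$. Each switch $g$ has a level $\ell(g)\in\{1,\dots,L\}$ and two exits $g^+$ and $g^-$. An exit is a switch of higher level, an output, or the drain. Some switches may be designated as *coins*, and no exit leads to a coin.

In a *run*, the switches act in order of level, and each sends one token. An ordinary switch sends its token to $g^+$ if it has received at least one token, and to $g^-$ otherwise. A coin may use either exit.

A *NOR circuit* is a directed acyclic graph with a designated output gate, in which a gate is true exactly when none of its predecessors is true. Its size counts gates and wires, and its depth counts the gates on a longest path. A Boolean circuit with fixed inputs takes this form with constant-factor overhead. Evaluating such circuits is P-complete [8].

**Lemma 2.1 (Circuits as networks).** *A NOR circuit of size $s\ge2$ and depth $D$ yields a network with no coins, one output, $G\le 2s$, and $L=O(D\log s)$. The following are equivalent: the circuit is true; a designated switch uses its minus exit; the output receives a token.*

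*Proof.* A *duplicator* consists of switches $f,f'$ with $f^-=f'$ and $(f')^+=\bot$. If $f$ receives a token, both free exits $f^+$ and $(f')^-$ carry tokens. Otherwise neither does. A balanced tree of $z-1$ duplicators therefore makes $z$ copies of a signal in $2\lceil\log_2 z\rceil$ levels.

Represent each gate by a switch $g$ with $g^+=\bot$. Its minus exit carries a token exactly when $g$ receives none. Copy this signal to the successors of the gate and, for the output gate, to the output. Send unused signals to the drain. ∎

### 2.2. The matrix

Fix a network and $\delta\in(0,1/2]$. Let $q$ be the least positive integer with $2^q\ge160\,Gq^2/\delta$, so $q=O(\log(G/\delta))$. Set
$$m=2^q,\qquad h=7q,\qquad n=4qh,\qquad \theta=m^{-5},\qquad w_i=2^{\lfloor i/h\rfloor}.$$
The weights increase slowly from $w_1=1$ to $w_n=m^4$.

Introduce orthonormal vectors $e_{g,i}$, for each switch $g$ and $1\le i\le n$, and $e_o$, for each output $o$. The coordinate $(g,i)$ has *phase* $\pi(g,i)=(\ell(g)-1)n+i$. Output coordinates have phase $Ln+1$. Put
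$$u_{g,i}=\theta^{\pi(g,i)}e_{g,i},\qquad u_{g,n+1}=0,\qquad \omega=\theta^{Ln+1}.$$
Define *ports* by downward recursion on the level:
$$p_\bot=0,\qquad p_o=\omega e_o,\qquad p_g=m^{-2}(u_{g,1}+p_{g^+}).$$
By induction, $p_{g^+}$ and $p_{g^-}$ are supported on phases greater than $\pi(g,n)$, and
$$\|p_{g^\pm}\|\le\theta^{\pi(g,n)+1},\qquad \|p_g\|\le 2m^{-2}\theta^{\pi(g,1)}.\tag{2.1}$$

The matrix $B$ has the following columns:

- a *trigger* $r_g=m(u_{g,1}+p_{g^-})$ for each switch;
- a second trigger $r_g'=m(u_{g,1}+p_{g^+})$ for each coin;
- *links* $v_{g,i}=w_i(u_{g,i}-u_{g,i+1})$ for each switch and $1\le i\le n$;
- the vector $p_o$ for each output.

Set $A=B^*B$, $k=Gn$, and $\tau=m^3\omega^2$. The order of $A$ satisfies
$$N\le G(n+3)\le 31\,Gq^2\le \delta m/5.\tag{2.2}$$

**Lemma 2.2 (Conditioning).** *The rank of $A$ is $k$ plus the number of outputs, and $\log\kappa=O(Lq^3)$.*

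*Proof.* The links and output columns form a square matrix $B_0$. The identities
$$e_{g,i}=\theta^{-\pi(g,i)}\sum_{j\ge i}v_{g,j}/w_j,\qquad e_o=p_o/\omega$$
show that $B_0$ is invertible and that the entries of $B_0^{-1}$ are at most $1/\omega$ in magnitude. Hence $BB^*\succeq B_0B_0^*\succeq(\omega/N)^2I$. Every column has norm at most $2m^4\theta\le1$, so $\kappa\le N^3/\omega^2$. ∎

### 2.3. How a switch works

Here is an informal description. The powers of $\theta$ make RPCholesky eliminate the coordinates in order of phase. A token arriving at $g$ is a column whose residual is roughly $m^4p_g$, up to sign. In the coordinate $(g,1)$, a token, the trigger, and the first link have relative sizes $m^2$, $m$, and $1$. The algorithm therefore selects a token if there is one, and the trigger otherwise.

After that elimination, the first link points toward the correct exit, but it is too light to act as a token. It next competes with the second link, the unselected column competes with the third link, and so on. Whichever column survives inherits the direction. Since the weights increase slowly, the survivor is replaced many times per doubling. The final survivor has weight about $m^4$ and becomes the outgoing token.

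### 2.4. Related work: Circuits and growth in Gaussian elimination

The idea of encoding circuits in pivot choices comes from Vavasis [12], who proved that Gaussian elimination with deterministic pivoting is P-complete. Leoncini, Manzini, and Margara [9] obtained related results for other factorizations.

Shah and Urschel [11] recently showed that randomized partial pivoting can produce nearly exponential entry growth. The chain of links exploits the same phenomenon. The new ingredient is a switch that directs the growth according to earlier pivots and can be composed with other switches.

## 3. Theoretical results

The main result transfers circuit evaluation to RPCholesky with polylogarithmic overhead. Implicit constants may depend on $\delta$.

**Theorem 3.1 (RPCholesky evaluates circuits).** *Fix $\delta\in(0,1/2]$. Given a NOR circuit of size $s\ge2$ and depth $D$, one can compute a rational psd matrix $A$, an integer $k<\operatorname{rank}A$, an index $j_\star$, and $\tau>0$, in polylogarithmic parallel time with polynomially many processors. The matrix satisfies*
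$$N=O(s\log^2s),\qquad \log\kappa=O(D\log^4s).$$
*With probability at least $1-\delta$:*

- *if the circuit is true, then $j_\star\in S_k$ and $\operatorname{tr}A^{(k)}\ge N^4\tau$;*
- *if the circuit is false, then $j_\star\notin S_k$ and $\operatorname{tr}A^{(k)}\le\tau$.*

**Corollary 3.2 (Limits of simulation).** *Fix $\varepsilon\in(0,1)$. In each conclusion below, the algorithm is randomized, errs with probability at most $1/3$, and uses polynomially many processors.*

*(a) A simulator with time $\widetilde O(1)$ would solve every problem in P in polylogarithmic parallel time.*

*(b) A simulator with time $\widetilde O(k^{1-\varepsilon})$, or even $\widetilde O(N^{1-\varepsilon})$, would evaluate every circuit of size $s$ in parallel time $\widetilde O(s^{1-\varepsilon})$.*

*(c) A simulator with time $\widetilde O((\log 2\kappa)^{1-\varepsilon})$ would evaluate every circuit of depth $D$ in parallel time $\widetilde O(D^{1-\varepsilon})$.*

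These reductions are unconditional. They become lower bounds under the assumption that general circuits admit no such speedups. For example, part (b) and the Pippenger–Fischer theorem [10] would give every multitape Turing machine of running time $T$ randomized circuits of size polynomial in $T$ and depth $\widetilde O(T^{1-\varepsilon})$.

Part (b) matches the exponent of direct execution. Part (c) shows that the linear dependence on $\log\kappa$ in the round bound of [7] reflects the pivot distribution itself. The hard matrices are very ill-conditioned, and the corollary does not exclude fast simulation when $\kappa$ is polynomial in $N$.

The hardness of deterministic pivoting [9, 12] does not imply Corollary 3.2, since randomization often removes sequential obstructions. The greedy maximal independent set is P-complete in a prescribed order [5], but it has a fast parallel algorithm in a random order [3]. Determinantal point processes, which are closely related to RPCholesky, can be sampled approximately in polylogarithmic parallel time [2]. Speculative rejection sampling needs only $\widetilde O(\sqrt N)$ rounds for any distribution on $\{0,1\}^N$, given an oracle for arbitrary conditional marginals [1]. RPCholesky supplies only the distribution of the next pivot, and part (b) indicates that this difference is essential.

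The second result requires no complexity assumption. It shows that one run of RPCholesky need not be representative of another.

**Theorem 3.3 (The error need not concentrate).** *There is $c>0$ such that, for infinitely many $N$, there exist a psd matrix of order $N$, a number $\tau>0$, and integers $k$ and $z\ge cN/\log^2N$ with*
$$\mathbb P\{\operatorname{tr}A^{(k)}\le\tau\}\ge\tfrac25,\qquad \mathbb P\{\operatorname{tr}A^{(k+z-1)}\ge N^4\tau\}\ge\tfrac25.$$
*With probability at least $0.95$, the first pivot correctly predicts which event occurs.*

Both theorems also apply to accelerated RPCholesky with any block size, with $k$ counting accepted pivots.

### 3.1. Method of proof

All three results follow from one proposition about the matrix of section 2.2.

**Proposition 3.4 (The pivots describe a run).** *With probability at least $1-\delta$, there is a run of the network with the following properties.*

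*(a) A switch $g$ uses its minus exit exactly when $r_g\in S_k$. A coin $g$ uses its plus exit exactly when $r'_g\in S_k$.*

*(b) If no output receives a token, then $\operatorname{tr}A^{(k)}\le\tau$.*

*(c) If $z\ge1$ distinct outputs receive tokens, then $\lambda_z(A^{(k)})\ge N^4\tau$.*

The pivot sequence is far from deterministic, since most steps choose between columns of comparable size. The proof identifies a family of *regular* pivot sequences on which the computation is correct regardless of these choices. It then bounds the probability of leaving that family.

### 3.2. Organization of proof

Part I describes the residual after a regular sequence. Part II bounds the chance of an irregular pivot, assuming that the tokens are heavy. Part III shows that the tokens are heavy with high probability. Part IV assembles the results.

Throughout, $W$ is the span of the pivots selected so far, $d(x)=\operatorname{dist}(x,W)$, and $x\equiv y$ means $x-y\in W$. Congruences persist as $W$ grows.

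### 3.3. Part I: Regular histories

A *history* is a sequence of pivots. The empty history is regular, and each pivot of a regular history *clears* one of the $k$ coordinates $(g,i)$. Output coordinates are never cleared.

Consider a regular history of fewer than $k$ pivots. The *current phase* is the smallest phase of an uncleared coordinate. The uncleared coordinates of that phase are *open*. The history stays regular if the next pivot is a *candidate* for an open coordinate, which it then clears. Candidates are defined as follows.

1. **Coordinate $(g,1)$.** If tokens have been addressed to $g$, they are the candidates, and $c(g)=g^+$. Otherwise $r_g$ is a candidate, and selecting it sets $c(g)=g^-$. For a coin, $r_g'$ is also a candidate, and selecting it sets $c(g)=g^+$. In every case, $v_{g,1}$ then becomes the *carrier* of $g$.
2. **Coordinate $(g,i)$ with $i\ge2$.** The candidates are the carrier of $g$ and the link $v_{g,i}$. The one not selected is the carrier afterward. Once $(g,n)$ is cleared, the carrier is instead called a *token addressed to* $c(g)$.

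All switches of lower level finish before $(g,1)$ opens. Hence the exits $c(g)$ obey the rules of a run.

**Lemma 3.5 (Structure of the residual).** *After any regular history, the following statements hold.*

*(a) $W$ is spanned by one generator for each cleared coordinate $(g,i)$. The generator is $u_{g,i}+p_{c(g)}$ or $u_{g,i}-u_{g,i+1}$, and it is the former when $i=1$.*

*(b) If $(g,i)$ is the last cleared coordinate of $g$, then the carrier or token of $g$ is a link $v_{g,j}$ with $j\le i$, and*
$$v_{g,j}\equiv-w_j\,(u_{g,i+1}+p_{c(g)}).\tag{3.1}$$

*(c) If $x$ is supported on uncleared coordinates, then $\tfrac34\|x\|^2\le d(x)^2\le\|x\|^2$.*

*Proof.* Parts (a) and (b) follow by induction on the history. By (3.1), a token addressed to $g$ is congruent to a nonzero multiple of $p_g$. Thus every candidate for $(g,1)$ is congruent to a nonzero multiple of $u_{g,1}+p_{c(g)}$. Selecting it adds this generator, and then $v_{g,1}\equiv-w_1(u_{g,2}+p_{c(g)})$.

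Now let $i\ge2$. Selecting $v_{g,i}$ adds the generator $u_{g,i}-u_{g,i+1}$, so the old carrier satisfies (3.1) with the new index. Selecting the carrier adds $u_{g,i}+p_{c(g)}$, so $v_{g,i}\equiv-w_i(u_{g,i+1}+p_{c(g)})$.

For (c), divide each generator by $\theta^{\pi(g,i)}$. By (2.1), the result is within distance $\theta$ of $e_{g,i}$. Thus $W=\{y+Ey:y\in V\}$, where $V$ is the span of the cleared coordinates and $\|E\|\le\theta\sqrt k\le1/2$. For $x\perp V$ and $y\in V$,
$$\|x-y-Ey\|\ge\sqrt{\|x\|^2+\|y\|^2}-\tfrac12\|y\|\ge\tfrac{\sqrt3}2\|x\|,$$
where the last step is the Cauchy–Schwarz inequality. The upper bound on $d(x)$ is immediate. ∎

### 3.4. Part II: Irregular pivots are rare

Call a token $v_{g,j}$ *heavy* if $w_j\ge m^4/2$.

**Lemma 3.6 (One step).** *After a regular history of fewer than $k$ pivots in which every token is heavy, the next pivot is irregular with probability at most $22N/m^2$.*

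*Proof.* Let $t$ be the current phase, and put $\alpha=\theta^t$. Every port satisfies
$$d(p_x)\le2m^{-2}\alpha.\tag{3.2}$$
This is clear for the drain and the outputs. For a switch $g$ with $(g,1)$ uncleared, it follows from (2.1). If $(g,1)$ is cleared, Lemma 3.5(a) gives
$$m^2p_g\equiv p_{g^+}-p_{c(g)},\tag{3.3}$$
and (3.2) follows by downward induction on the level.

The link of an open coordinate is supported on uncleared coordinates and has norm at least $\alpha$. By Lemma 3.5(c), the residual trace is at least $\frac34\alpha^2$.

Every column that is neither a previous pivot nor a candidate belongs to one of three classes.

**Later columns.** These are:

- the output columns;
- links $v_{g,i}$ with $\pi(g,i)>t$, and triggers of switches with $\pi(g,1)>t$;
- carriers that are not candidates;
- tokens addressed to an output or to a switch with $\pi(g,1)>t$.

By (2.1) and (3.1), each has $d\le2m^4\theta^{t+1}=2\alpha/m$.

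**Spent columns.** These are tokens addressed to the drain, together with incoming tokens and triggers of switches $g$ for which $(g,1)$ is cleared. A token addressed to the drain lies in $W$. If a token is addressed to such a switch, then $c(g)=g^+$, so $p_g\in W$ by (3.3) and the token again lies in $W$. A trigger is congruent to $m(p_{g^\pm}-p_{c(g)})$, so (3.2) gives $d\le4\alpha/m$.

A column in either of these classes is selected with probability at most
$$\frac{16\alpha^2/m^2}{3\alpha^2/4}<\frac{22}{m^2}.$$

**Outranked columns.** For an open coordinate $(g,1)$, these are the link $v_{g,1}$ and, if $g$ has received a token, the trigger $r_g$. Lemma 3.5(c) gives
$$d(v_{g,1})^2\le4\alpha^2,\qquad \tfrac34m^2\alpha^2\le d(r_g)^2\le4m^2\alpha^2.$$
Thus $v_{g,1}$ is selected with probability at most $16/(3m^2)$. A heavy token addressed to $g$ is congruent to $-w_jp_g$. This vector is supported on uncleared coordinates and has norm at least $m^2\alpha/2$, so the token has $d^2\ge\frac3{16}m^4\alpha^2$. In its presence, $r_g$ is selected with probability at most $64/(3m^2)$.

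Previous pivots have probability zero. Summing over the columns proves the lemma. ∎

### 3.5. Part III: Tokens are heavy

A link $v_{g,j}$ with $j\le n-h$ *stalls* if, during a regular history, it becomes the carrier and survives the clearing of $(g,j+1),\dots,(g,j+h)$. If no link has stalled, every token $v_{g,j}$ has $j>n-h$ and is therefore heavy.

**Lemma 3.7 (Stalls).** *Each link stalls with probability at most $1/m$.*

*Proof.* Suppose that the history is regular, $v_{g,j}$ is the carrier, and $(g,i)$ is open with $j<i\le j+h$. Then $w_i\le2w_j$. With $\alpha=\theta^{\pi(g,i)}$, Lemma 3.5 gives
$$d(v_{g,j})^2\ge\tfrac34w_j^2\alpha^2,\qquad d(v_{g,i})^2\le4(1+\theta^2)w_j^2\alpha^2\le\tfrac92w_j^2\alpha^2.$$
Let $x$ and $y$ be the conditional probabilities that the next pivot is $v_{g,i}$ and $v_{g,j}$, respectively. It follows that $x\le6y$.

Define a process $Z$ with initial value $1$. In the situation above, multiply $Z$ by $7/6$ if $v_{g,i}$ is selected, and set $Z=0$ if $v_{g,j}$ is selected. In all other cases, leave $Z$ unchanged. Since $1+x/6-y\le1$, this is a nonnegative supermartingale. A stall leaves $Z=(7/6)^h$, so its probability is at most $(6/7)^{7q}\le e^{-q}\le1/m$. ∎

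### 3.6. Part IV: Main results

*Proof of Proposition 3.4.* Consider the first of the $k$ steps at which a pivot is irregular or a link stalls. Before that step, all tokens are heavy. By Lemmas 3.6 and 3.7 and (2.2), such a step exists with probability at most
$$\frac{22kN}{m^2}+\frac Nm\le\frac{22\delta^2}{25}+\frac\delta5\le\delta.$$
Suppose there is no such step. All coordinates $(g,i)$ are then cleared, and the exits $c(g)$ form a run. Part (a) follows from the definition of the candidates.

Downward induction using (3.3) now gives $d(p_x)\le\omega$ for every port. Hence every trigger has $d\le2m\omega$, and every output column has $d\le\omega$. Every link is a pivot or a token, and tokens not addressed to outputs lie in $W$. If no output receives a token, then
$$\operatorname{tr}A^{(k)}\le4Nm^2\omega^2\le\tau,$$
which proves (b).

For (c), choose one token for each of the $z$ outputs. Their linear combination with coefficient vector $a$ is congruent to a vector supported on output coordinates, with norm at least $\frac12m^4\omega\|a\|$. By Lemma 3.5(c), the corresponding $z\times z$ principal submatrix of $A^{(k)}$ has smallest eigenvalue at least $\frac3{16}m^8\omega^2\ge N^4\tau$. Cauchy interlacing completes the proof. ∎

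*Proof of Theorem 3.1.* Apply Proposition 3.4 to the network of Lemma 2.1. Let $j_\star$ index the trigger of the designated switch. The bounds on $N$ and $\kappa$ follow from (2.2) and Lemma 2.2.

It remains to compute the matrix in parallel. The levels are determined by longest paths in the circuit, which can be found by repeated $(\max,+)$ matrix squaring. Unrolling the port recursion shows that each entry of $B$ is zero or a signed power of two. The exponents are polynomially bounded, and they are determined by levels and by distances along plus exits. These distances can also be found by repeated squaring. Thus $B$ and $B^*B$ are computable in polylogarithmic parallel time. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 with $\delta=1/50$, run the simulator, and report whether its output contains $j_\star$. The error probability is at most $1/4+\delta<1/3$. The simulator's input has length polynomial in $s$. The time bounds follow from $k\le N=O(s\log^2s)$ and $\log\kappa=O(D\log^4s)$. Part (a) also uses the P-completeness of circuit evaluation. ∎

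*Proof of Theorem 3.3.* Take a single coin $g$ at level one, with $g^-=\bot$. Connect $g^+$ to $z\ge2$ outputs through a tree of duplicators. If the coin uses its plus exit, all outputs receive tokens. Otherwise none does. Set $\delta=1/20$. Since $G=2z-1$, (2.2) gives $z\le N=O(z\log^2z)$, so $z\ge cN/\log^2N$.

The candidates for the first pivot are $r_g$ and $r_g'$. By Lemma 3.6, one of them is selected with probability at least $0.99$. Their squared norms agree within a factor $1+\theta^2$, so each is selected with probability at least $0.49$.

Now suppose that the event of Proposition 3.4 holds. If the first pivot is $r_g$, then $\operatorname{tr}A^{(k)}\le\tau$. If it is $r'_g$, then $\lambda_z(A^{(k)})\ge N^4\tau$. Each further pivot subtracts a rank-one matrix, so in the second case Weyl's inequality gives
$$\operatorname{tr}A^{(k+z-1)}\ge\lambda_1(A^{(k+z-1)})\ge\lambda_z(A^{(k)})\ge N^4\tau.$$
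Each case has probability at least $0.49-0.05>2/5$. ∎

## 4. Extension: Gaussian kernels and randomly pivoted QR

Randomly pivoted QR applied to $B$ has the same pivot distribution as RPCholesky applied to $B^*B$ [7, sec. 5]. The results of section 3 therefore hold for randomly pivoted QR, with squared Frobenius error in place of trace error.

The hardness also persists for kernel matrices. The proof uses the standard large-bandwidth expansion of the Gaussian kernel.

**Corollary 4.1 (Gaussian kernels).** *Parts (a) and (b) of Corollary 3.2 hold for simulators that accept only matrices*
$$K(i,j)=\exp\bigl(-\|x_i-x_j\|^2/(2\sigma^2)\bigr),$$
*specified by integer data points, whose dimension is part of the input, and an integer bandwidth.*

*Proof.* Apply Theorem 3.1 with $\delta=1/50$. Rescale $B$ by a power of two to make it integral, which does not change the pivot distribution. Let $a$ be the largest magnitude of an entry of $A=B^*B$. Take as data the columns of $B$ and $50N$ copies of the origin.

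The first pivot of $K$ is uniform, so it is a copy of the origin with probability at least $1-\delta$. The residual then vanishes on all the copies. On the columns of $B$, it equals
$$R(i,j)=e^{-(A(i,i)+A(j,j))/(2\sigma^2)}\bigl(e^{A(i,j)/\sigma^2}-1\bigr).$$
Assume $\sigma^2\ge a$. The first factor lies in $[1-a/\sigma^2,1]$, and $|e^x-1-x|\le x^2$ for $|x|\le1$. Hence $|\sigma^2R(i,j)-A(i,j)|\le2a^2/\sigma^2$. By the Leibniz formula, corresponding principal minors of $\sigma^2R$ and $A$ differ by at most
$$\zeta=N\cdot N!\,(3a)^{N+1}/\sigma^2.$$
Choose $\sigma$ to be a power of two, with polynomially many bits, for which $N^2\zeta\le\delta$.

From a pivot set $S$, RPCholesky selects $j\notin S$ with probability proportional to the principal minor on $S\cup\{j\}$. For $A$, these minors sum to a positive integer whenever $S$ is reachable and $|S|<k$. The next-pivot distributions for $A$ and $\sigma^2R$ therefore differ by at most $N\zeta$ in total variation. The two processes can be coupled to agree for $k$ steps with probability at least $1-\delta$.

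Run the simulator on $K$ for $k+1$ pivots, and test whether $j_\star$ is selected. This evaluates the circuit with error probability at most $1/4+3\delta<1/3$. The order of $K$ is $51N$, so the time bounds are unchanged. ∎
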